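# Lower Bounds and a Lookahead Threshold for Greedy Soft Margin Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the variant of LPBoost that adds, in each round, the $k$ base hypotheses that increase the soft margin the most. For $k=1$, Warmuth, Glocer and Rätsch reported that this rule can need $\Omega(N)$ rounds on $N$ examples. We prove that, for hypotheses with range $[-1,1]$, its worst-case error after any number of rounds equals its worst-case error after one round. In particular, for $k=1$ it has no iteration bound even on two examples at precision $.99$.

We then fix $N$ and restrict the predictions to $b$ bits. The worst-case number of improving rounds has a sharp threshold at $k=N/2$: it is $2^{\Theta(b)}$ if $k<N/2$, and at most $2^{O(\sqrt b)}$ otherwise. Finally, for $\pm1$-valued hypotheses, the hard margin and $k\le(\ln N)/7$, we give a starting set of $O(N)$ hypotheses from which the rule needs $2^{\Omega(N/k)}$ rounds to reach precision $.99$.

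## 1 Introduction

Many boosting algorithms seek a convex combination of base hypotheses with a large soft margin. LPBoost [3] keeps a pool of hypotheses, solves the soft margin linear program over the pool, and requests a hypothesis with a large edge under the dual solution. Warmuth, Glocer and Rätsch [12] showed that this can take $N/2$ iterations on $N$ examples. Their SoftBoost algorithm, with capping parameter $\nu$, reaches precision $\delta$ in $\lceil 2\ln(N/\nu)/\delta^2\rceil$ iterations.

They also considered repairing LPBoost by always adding the hypothesis that raises the value of the linear program the most. At the end of their Section 3 they report $\Omega(N)$ counterexamples to this repair, without showing them. We know of no stronger bound for it. The rule has since found use elsewhere: selection by improvement of the linear program is the expert imitated by learned policies for column generation [7] and cutting planes [9]. For smooth objectives, greedy selection has good iteration bounds [11].

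We ask how far the repair can go, allowing it to choose the best $k$ hypotheses jointly. We call $k$ the *lookahead*. For $1\le\nu<N$ we prove the following.

- With real-valued hypotheses, repeating the greedy step gains nothing in the worst case (Theorem 1). For $k=1$, the worst-case error after any number of rounds is exactly $2(1-\nu/N)$.
- With $N$ fixed and $b$-bit predictions, lookahead $k<N/2$ can need $2^{\Omega(b)}$ rounds to reach a precision that is independent of $b$ (Theorem 2). Lookahead $k\ge N/2$ makes at most $2^{O(\sqrt b)}$ improving rounds (Theorem 3).
- With $\pm1$-valued hypotheses, $\nu=1$ and $k\le(\ln N)/7$, there is a starting pool of size $O(N)$ from which $2^{\Omega(N/k)}$ rounds are needed to reach precision $.99$ (Theorem 4).

All three lower bounds hold however ties are broken. The hard instances have many hypotheses. This is unavoidable, since the algorithm never discards one.

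Related lower bounds concern different rules. Nemirovski's exponential example for Kelley's method (see [8, Section 3.3]) and the double oracle examples of [13] use a most violated constraint or a best response. Jeroslow's example [5] for greatest-improvement pivoting concerns the simplex method, which keeps only a basis. Cheng and Basu [2] study the effect of such local scores on the size of branch-and-cut trees. The bounds of [4, 6] apply to every boosting algorithm, but are only logarithmic in $N$ at fixed precision.

Section 2 fixes notation. Section 3 states the algorithm and treats real-valued hypotheses. Section 4 proves the threshold, Section 5 treats binary hypotheses, and Section 6 lists what remains open.

## 2 Preliminaries

We identify a hypothesis $h$ with the vector $\mathbf u=(y_nh(x_n))_{n=1}^N\in[-1,1]^N$. An *instance* is a finite family $H$ of such vectors, a *pool* is a subfamily, and a *mixture* is a convex combination. An instance has *$b$ bits* if all entries are multiples of $2^{-b}$. Inequalities between vectors, including strict ones, are meant in every coordinate.

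Fix an integer $1\le\nu<N$, and let $\mathcal D$ be the set of distributions $\mathbf d$ on the examples with $\mathbf d\le\mathbf 1/\nu$. The soft margin of a vector $\mathbf z$ is
$$F(\mathbf z)=\min_{\mathbf d\in\mathcal D}\mathbf d\cdot\mathbf z,$$
the average of its $\nu$ smallest entries. For $\nu=1$ this is the hard margin. The function $F$ is superadditive, positively homogeneous and 1-Lipschitz for $\|\cdot\|_\infty$, and $F(\mathbf z+c\mathbf 1)=F(\mathbf z)+c$. Since $\nu<N$, it is negative at every nonzero point of $Z=\{\mathbf z:\sum_nz_n=0\}$.

By duality, the value of a nonempty pool $S$ is
$$V(S)=\max_{\mathbf z\in\operatorname{conv}S}F(\mathbf z)=\min_{\mathbf d\in\mathcal D}\max_{\mathbf u\in S}\mathbf d\cdot\mathbf u.\tag{1}$$
We call $\mathbf d\cdot\mathbf u$ the *edge* of $\mathbf u$, and $V(H)-V(S)$ the *gap* of $S$. An optimal mixture is not interior to $\operatorname{conv}S$ in $\mathbb R^N$. By Carathéodory's theorem it can therefore be written with at most $N$ hypotheses.

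An instance is *nondegenerate* if the minimizer $\mathbf d$ in (1) is unique for every nonempty pool. We need a quantitative form of the usual perturbation argument.

**Lemma 1** *Let $\Gamma\subset\mathbb R$ be a finite set with more than $(|H|+2N)^N$ elements. For some $\boldsymbol\zeta\in\Gamma^N$, adding $\boldsymbol\zeta$ to every member of $H$ gives a nondegenerate family.*

*Proof.* For the shifted copy of a pool $S$, the dual problem minimizes $\gamma+\mathbf d\cdot\boldsymbol\zeta$ over
$$\{(\mathbf d,\gamma):\mathbf d\in\mathcal D,\ \mathbf d\cdot\mathbf u\le\gamma\text{ for }\mathbf u\in S\}.$$
If the minimizer is not unique, this polyhedron has a one-dimensional face whose direction $(\mathbf x,g)$ satisfies $g+\mathbf x\cdot\boldsymbol\zeta=0$. In particular $\mathbf x\ne\mathbf 0$. Such a direction is determined by $N-1$ of the $|H|+2N$ possible inequality constraints. So the bad shifts lie in at most $(|H|+2N)^{N-1}$ hyperplanes, each containing at most $|\Gamma|^{N-1}$ points of $\Gamma^N$. $\square$

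## 3 Greedy LPBoost

---

**Algorithm 1** Greedy LPBoost with lookahead $k$

1. **Input:** an instance $H$ and the parameters $k,\nu$.
2. **Initialize:** $S_0=\emptyset$, unless a starting pool is specified.
3. **Do for** $t=1,2,\dots$

   (a) Choose a nonempty $B\subseteq H$ with $|B|\le k$ that maximizes $V(S_{t-1}\cup B)$.

   (b) Set $S_t=S_{t-1}\cup B$.
4. **Output,** when stopped: an optimal mixture of the current pool.

---

A round is *improving* if it strictly increases the value of a nonempty pool. On a nondegenerate instance, the algorithm never has a spare place in $B$ that lucky tie-breaking could fill with a hypothesis needed only later.

**Lemma 2** *On a nondegenerate instance, every round that starts from a nonempty pool with positive gap is improving. If a round adds a new hypothesis $\mathbf u$ and ends with value $v<V(H)$, then*

*(a) $\mathbf u$ has positive weight in every optimal mixture of the new pool;*

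*(b) there are no $\mathbf u'\in H$ and $\beta>0$ with $\beta(\mathbf u'-v\mathbf 1)>\mathbf u-v\mathbf 1$.*

*Proof.* Let $R$ be a nonempty pool with positive gap. Under its unique optimal distribution, some hypothesis has edge at least $V(H)>V(R)$. By uniqueness, adding this hypothesis strictly increases the value. This proves the first claim.

If (a) failed, the new pool without $\mathbf u$ would still have value $v$. By the previous paragraph, some replacement for $\mathbf u$ in $B$ would give a larger value, contradicting the choice of $B$.

For (b), optimal weights satisfy $F(\sum_{\mathbf h}w_{\mathbf h}(\mathbf h-v\mathbf 1))=0$. Replacing the term of $\mathbf u$ by $w_{\mathbf u}\beta(\mathbf u'-v\mathbf 1)$ would make this positive. After normalizing the weights, we would get a mixture with soft margin above $v$ that uses $\mathbf u'$ in place of $\mathbf u$. This is the same contradiction. $\square$

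Define the worst-case gap after one round,
$$G(N,\nu,k)=\sup_H\Big(V(H)-\max_{1\le|B|\le k}V(B)\Big).$$
Later rounds cannot increase the gap. We show that nothing more can be guaranteed about them.

**Theorem 1** *For every $T\ge1$ and $0<\delta<G(N,\nu,k)$, there is a nondegenerate instance with $N$ examples on which every run of Algorithm 1 has gap greater than $\delta$ after $T$ rounds. Hence the worst-case gap after $T$ rounds equals $G(N,\nu,k)$ for every $T$.*

*Proof.* We stack shrunken copies of an instance that is hard for one round, and give the smaller copies a slight advantage.

Take an instance $U$ whose gap after one round exceeds $\delta$, and write $c$ for its value after that round. After scaling $U$ by a factor slightly below one, there is an $\eta>0$ such that its entries lie in $[-1+2\eta,1-2\eta]$ and $V(U)-c>\delta+3\eta$. Put
$$\tau=\eta/T,\qquad\sigma=\tau/5,\qquad s_j=\sigma^{T-j}\quad(0\le j\le T).$$
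For $1\le j\le T$, *layer* $j$ of $H$ consists of the vectors
$$\mathbf h_j(\mathbf u)=c\mathbf 1+s_j(\mathbf u-c\mathbf 1-j\tau\mathbf 1)+\boldsymbol\zeta,\qquad\mathbf u\in U.$$
Here $\boldsymbol\zeta$ is given by Lemma 1, with $\|\boldsymbol\zeta\|_\infty\le s_0$. All entries lie in $[-1,1]$, and layer $T$ shows that $V(H)\ge V(U)-2\eta$.

We prove by induction that $S_j$ lies in the first $j$ layers. Assume this for some $0\le j<T$, and let round $j+1$ choose $B$ and reach value $v$. The members of $B$ come from at most $k$ vectors of $U$. Some $\mathbf d\in\mathcal D$ gives each of those vectors edge at most $c$, and thus gives each member of $B$ edge at most $c+s_0$. All entries of members of $S_j$ are at most $c+3s_j$. Therefore
$$v\le c+3s_j\le c+\eta<V(H)-\delta.\tag{2}$$
Suppose that $B$ contains $\mathbf h_l(\mathbf u)$ with $l\ge j+2$. By (2),
$$\begin{aligned}\frac{\mathbf h_{j+1}(\mathbf u)-v\mathbf 1}{s_{j+1}}-\frac{\mathbf h_l(\mathbf u)-v\mathbf 1}{s_l}&=(l-j-1)\tau\mathbf 1+\Big(\frac1{s_{j+1}}-\frac1{s_l}\Big)\big(\boldsymbol\zeta+(c-v)\mathbf 1\big)\\&\ge(\tau-4\sigma)\mathbf 1>\mathbf 0.\end{aligned}$$
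This contradicts Lemma 2(b) and completes the induction. Inequality (2) with $j=T-1$ proves the theorem. $\square$

The quantity $G$ can be evaluated in several cases.

- $G(N,\nu,1)=2(1-\nu/N)$. If every hypothesis has soft margin at most $c$, the uniform distribution gives $V(H)\le c+(1-c)(1-\nu/N)$, and $c\ge-1$. Equality holds for the family of all sign vectors with exactly $\nu$ negative entries.
- $G(N,\nu,k)>0$ exactly when $k<N$. For $k\ge N$, one round is optimal. For $k<N$, use the $N$ vectors $\mathbf e_n-\mathbf 1/N$. Their average is $\mathbf 0$, while any mixture of fewer than $N$ of them is a nonzero point of $Z$.
- By [4], $G(N,1,k)=\Theta(\sqrt{\ln(N/k)/k})$ for $\log_2N\le k\le aN$, where $a>0$ is an absolute constant.

In particular $G(2,1,1)=1$, so two examples can delay the greedy rule arbitrarily long at precision $.99$. For this case we may take $U$ proportional to $\{(1,-1),(-1,1)\}$. A maximum-edge oracle then returns only the two hypotheses of layer $T$, and ordinary LPBoost is optimal after two iterations. The repair can thus be arbitrarily slower than the original algorithm.

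## 4 Bounded precision

The layers above differ in scale by large factors, and $T$ rounds use on the order of $T\log T$ bits. We now determine when $O(\log T)$ bits suffice. In this section, implicit constants may depend on $N$.

### 4.1 A lower bound for lookahead below $N/2$

We place the hypotheses on $k+1$ curves, called *strands*, parametrized by time. Later times give larger margins, but a good mixture must use all strands at nearly the same time. Every round leaves some strand untouched, and that strand holds the others back.

**Theorem 2** *Let $2k<N$. There is a $\delta>0$, depending only on $N,\nu,k$, such that for every large $b$ some nondegenerate $b$-bit instance forces every run of Algorithm 1 to make $2^{\Omega(b)}$ improving rounds with gap greater than $\delta$.*

There are only $2^{O(b)}$ distinct $b$-bit hypotheses, so this is tight up to the constant in the exponent.

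*Proof.* Let $m=k+1$. Since $\dim Z\ge2k$, there are vectors $\mathbf a_0,\dots,\mathbf a_k,\mathbf c_0,\dots,\mathbf c_k\in Z$ whose linear relations are spanned by $\sum_i\mathbf a_i=\mathbf 0$ and $\sum_i\mathbf c_i=\mathbf 0$. We choose their entries to be dyadic rationals in $[-1/8,1/8]$. Write $\operatorname{osc}\alpha=\max_i\alpha_i-\min_i\alpha_i$. As $F$ is negative on $Z\setminus\{\mathbf 0\}$, compactness gives a $\kappa\in(0,1]$ with
$$F\Big(\sum_i(\alpha_i\mathbf a_i+\beta_i\mathbf c_i)\Big)\le-\kappa(\operatorname{osc}\alpha+\operatorname{osc}\beta)\qquad\text{for all }\alpha,\beta\in\mathbb R^m.$$
Fix positive dyadic rationals $\theta\le\kappa/(2m)$ and $\eta\le\kappa\theta/(2m)$. Let $T\ge2$ be a power of two. For each strand $i\in\{0,\dots,k\}$ and time $x\in\{1,1+1/T,\dots,2\}$, define
$$\mathbf y(i,x)=\eta\mathbf 1+\mathbf a_i+\theta x\mathbf c_i,\qquad\mathbf u(i,x)=x\,\mathbf y(i,x)+\boldsymbol\zeta.$$
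The instance consists of the vectors $\mathbf u(i,x)$. By Lemma 1 we can choose $\boldsymbol\zeta$, with $\omega:=\|\boldsymbol\zeta\|_\infty\le\eta/(4T)$, so that it is nondegenerate and has $O(\log T)$ bits. Its entries lie in $[-1,1]$. The uniform mixture of all strands at time $x$ is $\eta x\mathbf 1+\boldsymbol\zeta$, so $V(H)\ge2\eta-\omega$.

For mixture weights $w_{i,x}$, put
$$\alpha_i=\sum_xw_{i,x}x,\qquad\beta_i=\sum_xw_{i,x}x^2,\qquad\alpha_+=\sum_i\alpha_i\ge1.$$
The soft margin of the mixture is at most
$$\eta\alpha_+-\kappa(\operatorname{osc}\alpha+\theta\operatorname{osc}\beta)+\omega.\tag{3}$$
We claim that after round $t\le T/2$, the gap exceeds $\eta/2$ and all times in the pool are at most $1+(t-1)/T$. Together with Lemma 2, this proves the theorem with $\delta=\eta/2$.

*The first round.* Some strand is missing, so $\operatorname{osc}\alpha\ge\alpha_+/m$. By (3), the value satisfies $v\le\eta-\kappa/m+\omega<0$. Hence the gap exceeds $\eta/2$, and $\boldsymbol\zeta-v\mathbf 1\ge\theta\mathbf 1$. For $x>1$ it follows that
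$$\big(\mathbf u(i,1)-v\mathbf 1\big)-\frac{\mathbf u(i,x)-v\mathbf 1}{x}=(x-1)\Big(\frac{\boldsymbol\zeta-v\mathbf 1}{x}-\theta\mathbf c_i\Big)>\mathbf 0.$$
By Lemma 2(b), only hypotheses of time 1 are added.

*Later rounds: the mean times.* Let $\xi$ be the largest time in the pool before round $t$, and put $\xi'=\xi+1/T$. By induction $\xi'\le1+(t-1)/T<3/2$. The algorithm could add the other $k$ strands at time $\xi$, so the new value satisfies $v\ge\eta\xi-\omega$.

Take an optimal mixture of the new pool. Let $X$ be the largest mean time $\beta_i/\alpha_i$ among strands with $\alpha_i>0$, attained at strand $i$. Cauchy–Schwarz gives $\alpha_+^2\le\sum_l\beta_l\le X\alpha_+$, so $\alpha_+\le X$.

Some strand $j$ received nothing in this round, and hence $\beta_j\le\xi\alpha_j$. Suppose $X>\xi$. Using $\alpha_i\ge1/m-\operatorname{osc}\alpha$, we get
$$\operatorname{osc}\beta\ge(X-\xi)\alpha_i+\xi(\alpha_i-\alpha_j)\ge(X-\xi)/m-3\operatorname{osc}\alpha.$$
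Since $3\theta\le1$ and $\kappa\theta/m\ge2\eta$, (3) yields
$$\eta\xi-\omega\le v\le\eta X-2\eta(X-\xi)+\omega.$$
Thus $X\le\xi+1/(2T)$ in all cases. Consequently $v\le\eta X+\omega\le\eta\xi'-\omega$, and the gap is at least $\eta(2-\xi')>\eta/2$.

*Later rounds: the individual times.* Suppose the round adds some $\mathbf u(l,x^*)$ with $x^*>\xi'$. Its weight is positive by Lemma 2(a). The masses $w_{l,x}x$ on the times of strand $l$ have mean below $\xi'$. Take all the mass at $x^*$, together with a common fraction of each other mass, so that the selected masses $\mu_x$ have mean exactly $\xi'$.

Remove weight $\mu_x/x$ from each $\mathbf u(l,x)$, and put weight $\sum_x\mu_x/\xi'$ on $\mathbf u(l,\xi')$. Since $\mathbf y(l,x)$ is affine in $x$, the vector $\mathbf z=\sum_{i,x}w_{i,x}\,x\,\mathbf y(i,x)$ is unchanged. Since $1/x$ is strictly convex, the total weight drops to some $W<1$. We have $F(\mathbf z)\ge v-\omega>0$, so the normalized mixture has soft margin
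$$F(\mathbf z/W+\boldsymbol\zeta)\ge F(\mathbf z+\boldsymbol\zeta)+(1/W-1)F(\mathbf z)>v.$$
Replacing $\mathbf u(l,x^*)$ by $\mathbf u(l,\xi')$ in $B$ would therefore have been better. This contradiction proves the claim. $\square$

### 4.2 An iteration bound for lookahead at least $N/2$

The construction used $k$ dimensions to balance the weights of the strands and $k$ more to balance their times. The next theorem shows that no construction can be exponential with fewer dimensions.

**Theorem 3** *Let $2k\ge N$ and $b\ge1$. On a $b$-bit instance, every run of Algorithm 1, from any starting pool, makes at most $2^{O(\sqrt b)}$ improving rounds. If the instance is nondegenerate, the run reaches the exact optimum within $2^{O(\sqrt b)}$ rounds.*

We may assume $k<N$. We will attach a quadratic form on $Z$ to each round. Slow progress forces a later form to be much larger than an earlier one in $k$ directions. When $k$ is more than half of $\dim Z$, this cannot hold for too many pairs of rounds.

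Write $v_t=V(S_t)$ and $\Delta_t=v_{t+1}-v_t$ for $t\ge1$. By Cramer's rule, the values are rationals with denominators $2^{O(b)}$. So every positive $\Delta_t$ is at least some $\epsilon=2^{-O(b)}\le1$.

For each $t$, fix an optimal mixture $\mathbf z=\sum w_{\mathbf u}\mathbf u$ of at most $N$ members of $S_t$, and let $\rho$ be its $\nu$th smallest entry. Consider the following affine functions of $(\mathbf d,\gamma)$, one for each hypothesis used and one for each example:
$$w_{\mathbf u}(\gamma-\mathbf d\cdot\mathbf u),\qquad\qquad(z_n-\rho)_+\,d_n+(\rho-z_n)_+\,(1/\nu-d_n).$$
Pad the list with zero functions to obtain $f_{t,1},\dots,f_{t,2N}$. The functions of the second kind are nonnegative on $\mathcal D$. Since $v_t=\rho-\frac1\nu\sum_n(\rho-z_n)_+$, we have
$$\sum_if_{t,i}(\mathbf d,\gamma)=\gamma-v_t\qquad\text{whenever }\sum_nd_n=1.\tag{4}$$
Let $M_t:Z\to\mathbb R^{2N}$ be the linear part of $(f_{t,i})_i$ in $\mathbf d$, and define
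$$A_t(\mathbf x)=\|M_t\mathbf x\|_2^2+\epsilon^2\|\mathbf x\|_2^2.$$
We identify $A_t$ with its matrix in an orthonormal basis of $Z$. Its eigenvalues lie in $[\epsilon^2,N+5]$. Let $\lambda_1(s,t)\ge\dots\ge\lambda_{N-1}(s,t)>0$ be the eigenvalues of $A_t^{-1}A_s$.

**Lemma 3** *If $\Delta_t>0$ and $v_s>v_{t+1}$, then*
$$\lambda_k(s,t)\ge\Big(\frac{v_s-v_{t+1}}{8N\Delta_t}\Big)^2.$$

*Proof.* Put $g=v_s-v_{t+1}$ and $P=\{\mathbf d\in\mathcal D:\mathbf d\cdot\mathbf u\le v_{t+1}\text{ for all }\mathbf u\in S_t\}$. Fix $\mathbf d^0\in P$. For $\mathbf d\in P$, the numbers $f_{t,i}(\mathbf d,v_{t+1})$ are nonnegative and sum to $\Delta_t$. Hence
$$A_t(\mathbf d-\mathbf d^0)\le2\Delta_t^2+2\epsilon^2\le4\Delta_t^2.$$
Choose an eigenbasis of $A_t^{-1}A_s$ that is orthogonal for both forms. Let $Y$ be the span of the first $k-1$ eigenvectors, and $Y'$ the span of the others. By (4), no $\mathbf y\in Y$ satisfies all $2N$ inequalities
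$$f_{s,i}(\mathbf d^0+\mathbf y,v_{t+1})\ge-g/(4N),$$
because the left sides sum to $-g$. By Helly's theorem in dimension $k-1$, some set $J$ of at most $k$ of these inequalities is already infeasible.

The inequalities in $J$ involve a set $B$ of at most $k$ hypotheses. The greedy choice in round $t+1$ implies $V(S_t\cup B)\le v_{t+1}$. An optimal distribution $\mathbf d$ for $S_t\cup B$ therefore lies in $P$ and has $f_{s,i}(\mathbf d,v_{t+1})\ge0$ for all $i\in J$.

Write $\mathbf d-\mathbf d^0=\mathbf y+\mathbf y'$ with $\mathbf y\in Y$ and $\mathbf y'\in Y'$. Since $\mathbf y$ violates an inequality in $J$, some coordinate of $M_s\mathbf y'$ exceeds $g/(4N)$. Thus
$$\Big(\frac g{4N}\Big)^2\le A_s(\mathbf y')\le\lambda_k(s,t)\,A_t(\mathbf y')\le4\lambda_k(s,t)\,\Delta_t^2.\qquad\square$$

*Proof of Theorem 3.* The positive numbers $\Delta_t$ fall into $O(b)$ ranges of the form $[\Delta,2\Delta)$. Let $t_1<\dots<t_L$ be the indices in one range. It suffices to prove $\log L=O(\sqrt b)$. The statement about nondegenerate instances then follows from Lemma 2.

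From now on we write $j$ for $t_j$ in the indices of $A$ and the arguments of $\lambda$. If $j\ge i+2$, then $v_{t_j}-v_{t_i+1}\ge(j-i-1)\Delta\ge(j-i)\Delta/2$. Lemma 3 gives the first of the two bounds
$$\lambda_k(j,i)\ge\Big(\frac{j-i}{32N}\Big)^2,\qquad\lambda_k(i,j)=\frac1{\lambda_{N-k}(j,i)}\le\Big(\frac{32N}{j-i}\Big)^2.\tag{5}$$
The second follows because $N-k\le k$. This is the only use of the assumption $2k\ge N$.

Let $C_r(A)$ be the $r$th compound matrix of $A$, whose entries are its $r\times r$ minors, with $C_0(A)=1$. The map $C_r$ is multiplicative and preserves positive definiteness. The eigenvalues of $C_r(A)$ are the products of $r$ eigenvalues of $A$ with distinct indices. So
$$e_r(j,i):=\operatorname{tr}\big(C_r(A_i)^{-1}C_r(A_j)\big)$$
lies between $\prod_{q\le r}\lambda_q(j,i)$ and $2^N$ times this product. In particular, $e_k(j,i)/e_{k-1}(j,i)$ is within a factor $2^N$ of $\lambda_k(j,i)$.

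For a nonempty interval $I\subseteq\{1,\dots,L\}$, define
$$W_r(I)=\sum_{j\in I}C_r(A_j),\qquad\Phi(I)=\ln\det W_{k-1}(I)+\ln\det W_k(I).$$
The eigenvalue bounds on $A_j$ give
$$-O(b)\le\Phi(I)\le O(1+\log|I|).\tag{6}$$

Let $I$ have length $4\ell$ with $\ell\ge2$, and put $K=2^{-N}(\ell/(32N))^2$. We claim that $\Phi$ is at most $\Phi(I)-\ln K$ on either its first quarter $I_-$ or its last quarter $I_+$.

Let $i$ be the element in position $2\ell$ of $I$, and put
$$E_r(J)=\sum_{j\in J}e_r(j,i)=\operatorname{tr}\big(C_r(A_i)^{-1}W_r(J)\big).$$
Both quarters are at distance at least $\ell$ from $i$. By (5),
$$E_k(I_-)\le E_{k-1}(I)/K,\qquad E_{k-1}(I_+)\le E_k(I)/K.$$
If $E_{k-1}(I)\le E_k(I)$, take $(r,J)=(k,I_-)$. Otherwise take $(r,J)=(k-1,I_+)$. In both cases $E_r(J)\le E_r(I)/K$.

Since $0\prec W_r(J)\preceq W_r(I)$, the eigenvalues of $W_r(I)^{-1}W_r(J)$ lie in $(0,1]$. The smallest one, $\mu$, satisfies $W_r(J)\succeq\mu W_r(I)$, and so $\mu\le E_r(J)/E_r(I)\le1/K$. Therefore $\det W_r(J)\le\det W_r(I)/K$. The other determinant in $\Phi$ does not increase from $I$ to $J$, which proves the claim.

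Let $h=\lfloor\log_4L\rfloor$. Starting from an interval of length $4^h$, apply the claim with $\ell=4^{h-1},4^{h-2},\dots,4$. The potential drops by at least $h(h-1)\ln4-O(h)$. By (6), it drops by at most $O(b+h)$. Hence $h=O(\sqrt b)$. $\square$

## 5 Binary hypotheses

We now let $N$ grow and restrict the entries to $\pm1$. Every imperfect hypothesis then has hard margin $-1$, so for $k=1$ the greedy rule has no preference at the empty pool. We therefore specify a starting pool, just as lower bounds for the simplex method specify a starting vertex.

**Theorem 4** *Let $\nu=1$, let $N$ be sufficiently large, and let $1\le k\le(\ln N)/7$. There is an instance $H\subseteq\{\pm1\}^N$ with $V(H)\ge.99$ and a starting pool of $O(N)$ hypotheses with the following property. In each of the first $2^{\Omega(N/k)}$ rounds of Algorithm 1, the best choice of $B$ is unique, the round is improving, and the value stays negative. The implicit constants are absolute.*

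For $k=1$, this matches the trivial bound of $2^N$ improving rounds up to the constant in the exponent. The range of $k$ is also optimal up to a constant factor. By Theorem 2 of [12], some $\lceil2\ln N/.99^2\rceil$ hypotheses have gap at most $.99$, so that lookahead needs only one round.

*Proof.* We first build a slow integer linear program. We then encode it with entries in $\{0,\pm1\}$, remove the zeros, and finally create the large gap. Simulating large coefficients by small ones is a familiar device (see [1, 10]). Here the simulation must also preserve the greedy choices.

*Step 1: an integer program with real variables.* Let $m=k+1$, and let $T\ge2k$ be a power of two. Each *tick* $s\in\{0,\dots,T\}$ has a real variable $\lambda_s\ge0$ and a price
$$p(s)=8mT^2+(T-s)^2.$$
Using only the available ticks, minimize $\sum_sp(s)\lambda_s$ subject to the following constraints for every residue class $i$ modulo $m$:
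$$\sum_{s\equiv i}\lambda_s\ge1,\qquad\sum_{s\equiv i-1}(T+s)\lambda_s+\sum_{s\equiv i}(T+1-s)\lambda_s\ge2T.\tag{7}$$
Suppose ticks $0,\dots,t$ are available, where $k\le t\le T-k$. After the *intended* addition of ticks $t+1,\dots,t+k$, unit weights on $t,\dots,t+k$ are feasible. They cost $c_t=\sum_{j=0}^kp(t+j)$. We claim that after any other addition of at most $k$ ticks, every feasible solution costs at least $c_t+1$.

Some class receives no new tick. Let $r\le t$ be its largest available tick. For $0\le j\le k$, put
$$e_j=\sum_{s\equiv r+j}\lambda_s-1\ge0,\qquad Y_j=\sum_{s\equiv r+j}(s-r-j)\lambda_s,\qquad E=\sum_je_j.$$
Then $Y_0\le0$, and (7) gives $Y_j\le Y_{j-1}+2T(e_{j-1}+e_j)$ for $j\ge1$. So every $Y_j$ is at most $4TE$. Expanding $p$ around $r+j$ on the class of $r+j$, we obtain
$$\sum_sp(s)\lambda_s\ge c_r+8mT^2E-\sum_j2(T-r-j)Y_j+Q\ge c_r+Q,$$
where $Q=\sum_j\sum_{s\equiv r+j}(s-r-j)^2\lambda_s$. If $r<t$, then $c_r\ge c_t+1$. If $r=t$, some tick $t+j$ is unavailable, so $Q\ge1$. This proves the claim.

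*Step 2: entries in $\{0,\pm1\}$.* For a family of vectors $\mathbf q$, call $\min\{\sum\lambda_{\mathbf q}:\lambda\ge0,\ \sum\lambda_{\mathbf q}\mathbf q\ge\mathbf 1\}$ its *cost*. When finite, this is the reciprocal of its hard margin.

A *register* is a block of coordinates numbered from 0. Within a register, put $\mathbf g_j=\mathbf e_j-\sum_{i<j}\mathbf e_i$, extended by zeros outside. Every vector on the register has an expansion
$$\mathbf z=\sum_j\mu_j\mathbf g_j,\qquad\mu_j=z_j+\sum_{i>j}\mu_i.\tag{8}$$
Put $K=12mT$. We represent each tick by a vector with three kinds of coordinates, and we add some *auxiliary* vectors.

- For each class there is one coordinate. It equals 1 for the ticks of that class and 0 for the others.
- For each constraint of the second kind in (7) there is a register of length $\ell=\log_2T+3$. Let $\boldsymbol\psi=(1,1,2,\dots,2^{\ell-2})$. Then $\boldsymbol\psi\cdot\mathbf 1=4T$, and every even integer in $[-4T,4T]$ equals $\boldsymbol\psi\cdot\mathbf z$ for some sign vector $\mathbf z$. A tick occurring in the constraint carries a sign vector representing twice its coefficient. Other ticks carry zeros. The auxiliary vectors are $\pm\mathbf g_j$ for $j\ge1$, which are orthogonal to $\boldsymbol\psi$.
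- There is one price register of length $\ell'=\lceil\log_2(Kp(0))\rceil$. Let $\boldsymbol\phi=(1,2,\dots,2^{\ell'-1})$. Tick $s$ carries $-\mathbf z^s$, where $\mathbf z^s$ is the sign vector with $\boldsymbol\phi\cdot\mathbf z^s=Kp(s)-1$. It exists because this number is odd and lies between 0 and $2^{\ell'}$, and its last entry is $+1$. The auxiliary vectors are $\mathbf g_j$ for $j\ge0$, and each has $\boldsymbol\phi\cdot\mathbf g_j=1$.

There are $n=O(k\log T)$ coordinates and $O(n)$ auxiliary vectors. All auxiliary vectors go into the starting pool, together with ticks $0,\dots,k$.

Consider any feasible combination. The class coordinates and the inner products with $\boldsymbol\psi$ show that its tick weights satisfy (7). The inner product with $\boldsymbol\phi$ shows that the auxiliary vectors of the price register have total weight at least $\boldsymbol\phi\cdot\mathbf 1+\sum_s(Kp(s)-1)\lambda_s$. Adding the weights of the ticks themselves, any unintended addition leaves a cost of at least
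$$\boldsymbol\phi\cdot\mathbf 1+K(c_t+1).\tag{9}$$

Now take the intended unit weights. By (8), the vectors $\mathbf 1$ and $\mathbf z^s$ have nonnegative expansions. So the price register can be filled with exactly the weight just computed.

In each other register, the ticks sum to a vector $\mathbf y$ with $\boldsymbol\psi\cdot(\mathbf y-\mathbf 1)\ge0$ and $\|\mathbf y-\mathbf 1\|_\infty\le3$. The expansion of $\mathbf y-\mathbf 1$ thus has $\mu_0\ge0$ and $|\mu_j|\le3\cdot2^{\ell-1-j}$. Adding $-\sum_{j\ge1}\mu_j\mathbf g_j$ makes the register feasible, with weight less than $12T$. Summed over the $m$ registers this is less than $K$, so the total cost is strictly below (9).

The same construction with $t=0$ shows that the starting pool has finite cost. Hence all margins are positive, and the intended addition is always the unique best one.

*Step 3: entries in $\{\pm1\}$.* For a vector $\mathbf q$ of Step 2, let $\mathbf o$ be the indicator vector of its zero entries. Replace $\mathbf q$ by
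$$(\mathbf q+\mathbf o,\ \mathbf q-\mathbf o,\ -1)\in\{\pm1\}^{2n+1}.$$
Add to the starting pool the *balancers* $(\mathbf z,-\mathbf z,1)$ for $\mathbf z=\pm\mathbf 1$ and for every $\mathbf z=\mathbf 1-2\mathbf o$ that occurs. Ticks in one class have the same $\mathbf o$, so there are $O(n)$ balancers.

Suppose a pool of Step 2 has margin $v>0$. If a mixture of the new pool puts weight $w$ on non-balancers, its last coordinate is $1-2w$. Averaging its first two blocks shows that its margin is also at most $wv$.

Conversely, the average of the balancers for $-\mathbf 1$ and $\mathbf 1-2\mathbf o$ is $(-\mathbf o,\mathbf o,1)$. Adding it to the replacement of $\mathbf q$ gives $(\mathbf q,\mathbf q,0)$. The average of the balancers for $\pm\mathbf 1$ is $(\mathbf 0,\mathbf 0,1)$. So the margin $\min\{wv,1-2w\}$ is attainable for every $w\le1/2$. The new value is therefore $v/(2+v)$, which is strictly increasing in $v$.

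*Step 4: the gap.* Identify each binary hypothesis with the set of examples it misclassifies. The hard margin of a pool is $1-2/\tau$, where $\tau$ is its fractional packing number: the largest total weight that can be put on the sets while every example is covered with weight at most 1.

Let $R$ be the set of examples from Step 3. Add two sets of examples $X$ and $X'$, each a copy of the family of $k$-subsets of $\{1,\dots,200k\}$. The final hypotheses are:

- the set $A\cup X$ for each hypothesis $A$ of Step 3;
- the sets $X\cup X'$ and $R\cup X'$, both placed in the starting pool;
- for each $j\le200k$, a *good* hypothesis, consisting of the subsets containing $j$ in both copies.

The uniform mixture of the good hypotheses has margin $1-2/200=.99$.

Consider an extension of the starting pool that contains at most $k$ good hypotheses, and whose part from Step 3 has packing number $\tau$. Its good hypotheses share an example in $X$ and an example in $X'$. Suppose a packing gives weight $w$ to $R\cup X'$.

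The examples in $R$ limit the total weight of the sets $A\cup X$ to $(1-w)\tau$. The shared example in $X'$ limits the total weight of $X\cup X'$ and the good hypotheses to $1-w$. The shared example in $X$ limits the sum of these two totals to 1. Any two totals within these limits can be achieved without good hypotheses. So the packing number is
$$\max_{0\le w\le1}\big(w+\min\{1,(1-w)(\tau+1)\}\big)=2-\frac1{\tau+1}.$$
This is below 2, so the margin is negative. It is strictly increasing in $\tau$ and does not depend on the good hypotheses present. By induction, Algorithm 1 makes the intended addition for $\lfloor T/k\rfloor-1$ rounds.

The number of examples is
$$2n+1+2\binom{200k}{k}\le O(k\log T)+2(200e)^k\le O(k\log T)+2N^{0.9}.$$
We may therefore take $\log_2T=\Omega(N/k)$, and duplicate examples to reach exactly $N$. $\square$

As in [12], repeating every example $\nu$ times turns this into an instance for capping parameter $\nu$ with the same run.

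## 6 Conclusion

Choosing hypotheses by their effect on the soft margin cannot replace the regularization in SoftBoost. For real-valued hypotheses, the whole worst-case guarantee of the greedy rule comes from its first round. With bounded precision and a fixed number of examples, exponentially many improving rounds are possible exactly when the lookahead is less than half the number of examples.

Three questions remain open. For fixed $N$ and $N/2\le k<N$, we do not know whether the bound $2^{O(\sqrt b)}$ can be replaced by a polynomial in $b$. We do not know whether Theorem 4 holds from the empty pool under every tie-breaking rule. Finally, we do not know whether the factor $1/k$ in its exponent is necessary.

## References

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1):133–160, 1997.

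[2] H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.

[3] A. Demiriz, K. P. Bennett, and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 46:225–254, 2002.

[4] A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. In *Proc. ICML*, 2019. arXiv:1901.10789.

[5] R. G. Jeroslow. The simplex algorithm with the pivot rule of maximizing criterion improvement. *Discrete Mathematics*, 4:367–377, 1973.

[6] P. Klein and N. E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. In *Proc. IPCO*, 1999. arXiv:cs/0205046.

[7] M. Morabit, G. Desaulniers, and A. Lodi. Machine-learning-based column selection for column generation. *Transportation Science*, 55(4):815–831, 2021.

[8] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

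[9] M. B. Paulus, G. Zarpellon, A. Krause, L. Charlin, and C. J. Maddison. Learning to cut by looking ahead: Cutting plane selection via imitation learning. In *Proc. ICML*, 2022. arXiv:2206.13414.

[10] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37(4):898–904, 2015.

[11] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

[12] M. K. Warmuth, K. Glocer, and G. Rätsch. Boosting algorithms for maximizing the soft margin. In *Advances in Neural Information Processing Systems 20*, pages 1585–1592, 2007.

[13] B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. In *Proc. IJCAI*, 2024. arXiv:2405.06797.
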